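# Angle-Based Localization of Bilateration Networks: A Short Proof of Exact Semi-Definite Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Angle-based sensor network localization (ASNL) asks for the positions of sensors in a plane, given the positions of some anchors and the unsigned angles measured at each sensor. Jing, Wan and Dai proved that, for exact measurements and non-collinear anchors, ASNL is equivalent to a linear semi-definite program (SDP) when the grounded framework has a spanning acute-triangulated subframework. This paper gives a short proof of their theorem, made of one identity for a triangle and one induction. The proof needs neither acute angles nor a triangulation. With exact measurements and non-collinear anchors, the SDP has a unique solution, of rank 3, whenever the grounded framework has a non-degenerate bilateration ordering. The same induction shows that such frameworks are angle fixable in every dimension.

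**Index Terms**—Network localization, angle rigidity, semi-definite relaxation, bilateration

## I. Introduction

In network localization, a few sensors called anchors know their positions, and the other positions must be recovered from measurements between neighbors. Unsigned angles are convenient measurements, because the sensors need not agree on a coordinate frame or on a sense of rotation.

Conditions for a unique solution have been developed for ranges [2], for bearings [3], and for angles [1], [4], [5]. A separate question is whether a convex relaxation finds that solution. For ranges, So and Ye [6] related exactness of the SDP relaxation to uniqueness of the realization in all dimensions, and Zhu, So and Ye [7] treated trilateration graphs. For angles, recent work has studied linear constraints induced by triangles [8], and uniqueness and distributed algorithms beyond bilateration orderings [9].

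The SDP relaxation of ASNL is due to Jing, Wan and Dai [1]. Their exactness theorem [1, Theorem 5] covers exact measurements, non-collinear anchors, and grounded frameworks spanned by an acute-triangulated framework. Its proof, the only earlier one we know, has three stages:

1. Angle inequalities and a matrix completion lemma show that the matrix of edge-length products has rank one [1, Theorem 4]. Acuteness is used here.
2. An induction shows that angles determine the shape in every dimension [1, Lemma 8].
3. A rank theorem combines these two facts [1, Theorem 3].

In this paper, a solution of the SDP is read as a copy of the framework in which each edge is stretched by a *vector* factor. Expanding one square shows that the three factors on a non-degenerate triangle are equal. One induction carries this through the network and determines the positions at the same time. The contributions are as follows.

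- A self-contained proof of [1, Theorem 5] is given. It consists of Lemma 1, Theorem 1, and the Gram factorization in Theorem 3, and uses only elementary linear algebra.
- For exact measurements and non-collinear anchors, the graph condition is weakened to a non-degenerate bilateration ordering (Theorem 3). This includes the strongly non-degenerate triangulated case left open in [1, Remark 4].
- Angle fixability under such an ordering [1, Theorem 1 and Lemma 8] follows as the case of scalar factors (Corollary 1). The localizability criterion [1, Theorem 2] is then recovered in a few lines (Theorem 2).

Three ingredients are borrowed. Factoring an SDP solution into higher-dimensional positions is standard [1], [6]. Determining a new edge from two old edges at its endpoint is the idea of [1, Lemmas 7 and 8]. For scalar factors, Lemma 1 is the equality case of Wolstenholme's classical triangle inequality (Remark 1). What we add is the use of vector factors, and the observation that a bilateration step closes a triangle even when its third side is not an edge.

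Section II fixes terminology, and Section III contains the main argument. Section IV formulates ASNL, and Section V proves exactness of its relaxation. Sections VI and VII give examples and conclusions.

**Notation:** Graphs $\mathcal G=(\mathcal V,\mathcal E)$ are simple and undirected, and $\mathcal N_i$ is the set of neighbors of $i$. For points $p_i$ and $q_i$ we write $p_{ij}=p_j-p_i$ and $q_{ij}=q_j-q_i$. For matrices, $\langle X,Y\rangle=\operatorname{trace}(X^\top Y)$ and $\|X\|_F^2=\langle X,X\rangle$. Numbered items of [1] refer to its arXiv version.

## II. Preliminaries

### A. Frameworks and Angles

A *framework* $(\mathcal G,p)$ assigns distinct points $p_i\in\mathbb R^2$ to the vertices of $\mathcal G$. Its edge lengths and angle cosines are

$$
\ell_{ij}=\|p_{ij}\|,\qquad a_{ijk}=\frac{p_{ij}^\top p_{ik}}{\ell_{ij}\ell_{ik}},\qquad i\in\mathcal V,\ \ j,k\in\mathcal N_i. \tag{1}
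$$

We always allow $j=k$, in which case $a_{ijk}=1$. A configuration $q$ in $\mathbb R^d$ *has the same angles as* $p$ if adjacent vertices have distinct positions in $q$ and all the cosines (1) are the same for $q$ as for $p$.

### B. Bilateration Orderings

**Definition 1** ([1]): A framework has a *non-degenerate bilateration ordering* if its vertices can be listed so that

- the first three are pairwise adjacent and not collinear, and
- every later vertex $h$ has two earlier neighbors $i,j$ for which $p_{ih}$ and $p_{jh}$ are linearly independent.

A *triangulated* framework is built from a triangle by repeatedly joining a new vertex to both ends of an existing edge. It is *strongly non-degenerate* if none of its triangles is collinear, and *acute-triangulated* if all its triangles are acute. In both cases the order of construction satisfies Definition 1. Since adding edges preserves Definition 1, any framework with such a spanning subframework has a non-degenerate bilateration ordering.

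## III. Angle Fixability

Following [1], we call $(\mathcal G,p)$ *angle fixable* in $\mathbb R^d$, $d\ge2$, if every configuration in $\mathbb R^d$ with the same angles as $p$ is the image of $p$ under a similarity. Here $\mathbb R^2$ is identified with a coordinate plane of $\mathbb R^d$. In this section we prove a stronger form of this property, suited to the SDP.

### A. Relaxed Realizations

**Definition 2:** A *relaxed realization* of $(\mathcal G,p)$ consists of points $q_i\in\mathbb R^N$ for the vertices and vectors $w_{ij}=w_{ji}\in\mathbb R^M$ for the edges, with $N$ and $M$ arbitrary, such that

$$
q_{ij}^\top q_{ik}=(w_{ij}^\top w_{ik})\,(p_{ij}^\top p_{ik}),\qquad i\in\mathcal V,\ \ j,k\in\mathcal N_i. \tag{2}
$$

When the $w_{ij}$ are positive scalars, (2) says that $q$ has the same angles as $p$ and that edge $(i,j)$ is stretched by the factor $w_{ij}$.

**Lemma 1:** In a relaxed realization of a non-collinear triangle $i,j,h$, we have $w_{ij}=w_{jh}=w_{hi}$.

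*Proof:* Any two sides share a vertex, and reversing a side changes the signs of both $p_e$ and $q_e$. So (2) gives $q_e^\top q_f=\langle p_ew_e^\top,\,p_fw_f^\top\rangle$ for all $e,f\in\{ij,jh,hi\}$. Summing over $e$ and $f$,

$$
\big\|p_{ij}w_{ij}^\top+p_{jh}w_{jh}^\top+p_{hi}w_{hi}^\top\big\|_F^2=\|q_{ij}+q_{jh}+q_{hi}\|^2=0 .
$$

Substituting $p_{hi}=-p_{ij}-p_{jh}$ yields

$$
p_{ij}(w_{ij}-w_{hi})^\top+p_{jh}(w_{jh}-w_{hi})^\top=0 .
$$

As $p_{ij}$ and $p_{jh}$ are linearly independent, both differences vanish. ∎

**Remark 1:** For a triangle with angles $\alpha,\beta,\gamma$, Wolstenholme's inequality states that $x^2+y^2+z^2\ge 2yz\cos\alpha+2zx\cos\beta+2xy\cos\gamma$ for all real $x,y,z$. Its usual proof expands the square of a combination of unit vectors along the sides. Lemma 1 is that computation with vector coefficients.

### B. Frameworks with a Bilateration Ordering

**Theorem 1:** If $(\mathcal G,p)$ has a non-degenerate bilateration ordering, then every relaxed realization has the form

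$$
q_i=Rp_i+\xi\quad(i\in\mathcal V),\qquad w_{ij}=w\quad((i,j)\in\mathcal E), \tag{3}
$$

for some vectors $\xi,w$ and some matrix $R$ with $R^\top R=\|w\|^2I_2$.

*Proof:* Number the vertices along the ordering. By Lemma 1, the edges of the triangle $1,2,3$ carry a common vector $w$. Let $v\mapsto Rv+\xi$ be the affine map sending $p_1,p_2,p_3$ to $q_1,q_2,q_3$. Since $p_{12},p_{13}$ form a basis, (2) at vertex 1 gives $R^\top R=\|w\|^2I_2$.

Let $h\ge4$, and assume (3) for the vertices before $h$ and the edges between them. Let $i<h$ be any neighbor of $h$. For each neighbor $k<h$ of $i$, (2) reads $q_{ih}^\top Rp_{ik}=(w_{ih}^\top w)\,p_{ih}^\top p_{ik}$. These vectors $p_{ik}$ span $\mathbb R^2$ by Definition 1, so

$$
q_{ih}^\top Rv=(w_{ih}^\top w)\,p_{ih}^\top v\qquad\text{for all }v\in\mathbb R^2. \tag{4}
$$

Expand $\|q_{ih}-Rp_{ih}\|^2$, using $\|q_{ih}\|^2=\ell_{ih}^2\|w_{ih}\|^2$ from (2), and (4) with $v=p_{ih}$. This gives

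$$
\|q_h-Rp_h-\xi\|^2=\|q_{ih}-Rp_{ih}\|^2=\ell_{ih}^2\,\|w_{ih}-w\|^2. \tag{5}
$$

Now choose earlier neighbors $i,j$ of $h$ with $p_{ih},p_{jh}$ independent. Give the side $(i,j)$ the vector $w$, whether or not it is an edge. Since $q_{ij}=Rp_{ij}$, the triangle $i,j,h$ satisfies (2):

- the relation of $(i,j)$ with itself follows from $R^\top R=\|w\|^2I_2$;
- its relations with the other two sides are (4) at $i$ with $v=p_{ij}$, and (4) at $j$ with $v=p_{ji}$;
- the remaining relations involve only edges of $\mathcal G$.

Lemma 1 gives $w_{ih}=w$, so $q_h=Rp_h+\xi$ by (5). Then (5) shows that every edge from $h$ to an earlier vertex carries $w$. This completes the induction. ∎

**Corollary 1** ([1, Theorem 1 and Lemma 8]): A framework with a non-degenerate bilateration ordering is angle fixable in $\mathbb R^d$ for every $d\ge2$.

*Proof:* If $q$ has the same angles as $p$, apply Theorem 1 with the scalars $w_{ij}=\|q_{ij}\|/\ell_{ij}>0$. Then $R/w$ has orthonormal columns, so $v\mapsto Rv+\xi$ extends to a similarity of $\mathbb R^d$. ∎

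## IV. Angle-Based Sensor Network Localization

### A. Problem Formulation

The sensor set $\mathcal V$ is split into the anchors $\mathcal A=\{1,\dots,n_a\}$ and the unknown sensors $\mathcal S=\{n_a+1,\dots,n_a+n_s\}$. The *grounded graph* $\hat{\mathcal G}=(\mathcal V,\hat{\mathcal E})$ is the sensing graph with all pairs of anchors joined. The *grounded framework* is $(\hat{\mathcal G},p)$, where $p$ lists the true positions. From now on, $\mathcal N_i$ refers to $\hat{\mathcal G}$, and the following assumption is in force, as in [1].

**Assumption 1:** The true positions are distinct, and the cosines $a_{ijk}$ of $(\hat{\mathcal G},p)$ are known exactly.

ASNL is the problem of finding points $x_i\in\mathbb R^2$ and lengths $d_{ij}=d_{ji}>0$, $(i,j)\in\hat{\mathcal E}$, such that

$$
\begin{aligned}
(x_i-x_j)^\top(x_i-x_k)&=a_{ijk}\,d_{ij}d_{ik}, && i\in\mathcal V,\ \ j,k\in\mathcal N_i,\\
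x_i&=p_i, && i\in\mathcal A.
\end{aligned} \tag{6}
$$

This is problem (4) of [1], with the length constraints written as the case $j=k$.

### B. Angle Localizability

The network is *angle localizable* if $(x,d)=(p,\ell)$ is the only solution of (6). The next criterion is not needed in Section V. We include it for completeness, with an argument that follows [1] but rests on Corollary 1.

**Theorem 2** ([1, Theorem 2]): A network with $\mathcal S\ne\varnothing$ is angle localizable if and only if $(\hat{\mathcal G},p)$ is angle fixable in $\mathbb R^2$ and the anchors are not all collinear.

*Proof:* The solutions of (6) correspond to the planar configurations that have the same angles as $p$ and agree with $p$ on $\mathcal A$.

Sufficiency. Each solution is the image of $p$ under a similarity. This similarity fixes three non-collinear points, so it is the identity.

Necessity. Suppose the anchors lie on a line. Reflection in that line gives a second solution unless all sensors lie on it, and in that case a small slide of an unknown sensor along the line gives one. Hence three anchors form a non-collinear triangle. No point lies on all three of its side lines, so the complete framework on $\mathcal A$ satisfies Definition 1. If $q$ has the same angles as $p$, Corollary 1 gives a similarity $T$ with $q_i=T(p_i)$ for $i\in\mathcal A$. The points $T^{-1}(q_i)$ solve (6), so $q_i=T(p_i)$ for all $i\in\mathcal V$. ∎

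## V. Centralized ASNL

### A. The SDP Formulation

Define $f_i\in\mathbb R^{2+n_s}$ by $f_i=(p_i^\top,\mathbf 0)^\top$ for $i\in\mathcal A$, and let $f_i$ be the $(2+i-n_a)$-th coordinate vector for $i\in\mathcal S$. The relaxation of [1] asks for symmetric matrices $Y$, of order $2+n_s$, and $D$, indexed by $\hat{\mathcal E}$, such that

$$
\begin{gathered}
(f_i-f_j)^\top Y(f_i-f_k)=a_{ijk}\,D_{ij,ik},\qquad i\in\mathcal V,\ \ j,k\in\mathcal N_i,\\
Y_{1:2,1:2}=I_2,\qquad Y\succeq0,\qquad D\succeq0 .
\end{gathered} \tag{7}
$$

This is problem (5) of [1]. Problem (6) there writes the same constraints as trace inner products, and problem (7) there writes them in the block-diagonal variable $Z=\operatorname{diag}(Y,D)$. The three forms differ only in notation.

Let $(x,d)$ solve (6), and let $X$ be the matrix with columns $x_i$, $i\in\mathcal S$. Since $(I_2\ \ X)f_i=x_i$ for all $i\in\mathcal V$, the pair

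$$
Y=(I_2\ \ X)^\top(I_2\ \ X),\qquad D=dd^\top \tag{8}
$$

solves (7). We write $P$, $Y^*$ and $D^*$ for the matrices $X$, $Y$ and $D$ obtained from the true solution $(p,\ell)$. As in [1], two problems are *equivalent* if their solution sets are in one-to-one correspondence.

### B. Exactness of the Relaxation

**Theorem 3:** Under Assumption 1, suppose that $(\hat{\mathcal G},p)$ has a non-degenerate bilateration ordering and that the anchors are not all collinear. Then

(i) ASNL (6) is equivalent, through (8), to the SDP (7) in each of its three forms;

(ii) the SDP has the unique solution $Z=\operatorname{diag}(Y^*,D^*)$, which has rank 3.

In particular, the hypothesis on $(\hat{\mathcal G},p)$ holds if it has a spanning acute-triangulated subframework, which gives [1, Theorem 5].

*Proof:* Let $(Y,D)$ solve (7). Write $Y=F^\top F$ and put $q_i=Ff_i$. Write $D$ as the Gram matrix of vectors $\ell_{ij}w_{ij}$, $(i,j)\in\hat{\mathcal E}$. By (1), the first line of (7) is exactly (2), so (3) holds by Theorem 1.

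Let $U$ consist of the first two columns of $F$. Then $U^\top U=I_2$, and $q_i=Up_i$ for every anchor $i$. The affine maps $v\mapsto Rv+\xi$ and $v\mapsto Uv$ agree at three non-collinear points, so $R=U$ and $\xi=0$. Hence $\|w\|=1$, and $D=\ell\ell^\top=D^*$. The remaining columns of $F$ are $q_i=Up_i$, $i\in\mathcal S$, so $F=U(I_2\ \ P)$ and $Y=Y^*$. Since $\operatorname{rank}Y^*=2$ and $\operatorname{rank}D^*=1$, this proves (ii).

If $(x,d)$ solves (6), then (8) equals $(Y^*,D^*)$, so $X=P$ and $d=\ell$. Thus each problem has exactly one solution, which proves (i). The last assertion was noted in Section II-B. ∎

**Remark 2:** We have made two conventions of [1] explicit. First, the subframework in [1, Theorem 5] must contain all vertices, since otherwise an unknown sensor of degree one could slide along its edge. Second, the $d_{ij}$ are distances. If the condition $d_{ij}>0$ is dropped, the proof gives $x=p$ and $d=\pm\ell$, and any known distance between anchors fixes the sign.

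## VI. Examples

**Example 1:** Take the anchors $p_1=(0,0)$, $p_2=(3,0)$, $p_3=(0,3)$. Join the sensor $p_4=(3,3)$ to 2 and 3, and the sensor $p_5=(2,1)$ to 1 and 4. Sensor 5 lies in no triangle, so [1, Theorem 5] does not apply. The order $1,\dots,5$ satisfies Definition 1, so (7) is exact by Theorem 3.

**Example 2:** Theorem 3 does not extend to the weaker program that imposes $D\succeq0$ only on sets of pairwise adjacent edges, a weakening of the kind used in [1, Section V-C]. In Example 1, increase the diagonal entry of $Y^*$ belonging to sensor 5 by 4. Change $D^*$ by setting $D_{15,15}=D_{45,45}=9$ and $D_{15,45}=D_{45,15}=0$.

The equations in (7) still hold, because $\ell_{15}^2=\ell_{45}^2=5$ and $p_{51}^\top p_{54}=-4$. The only set of pairwise adjacent edges containing both $(1,5)$ and $(4,5)$ is that pair, whose submatrix is $9I_2$. On every other such set, $D$ is $D^*$ plus a nonnegative diagonal matrix. The weaker program therefore has a second solution, with $\operatorname{rank}Y=3$.

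**Remark 3:** In [1, Example 2], a numerical solver returned wrong positions on a bilateration network, for both the decomposed and the full program. The failure of the full program was attributed to a solution with $\operatorname{rank}D>1$. Under the hypotheses of Theorem 3, no such exact solution exists. We have not rerun that instance. A possible explanation is that (7) has no strictly feasible point, and for such programs a small constraint residual can accompany a much larger error [10]. Theorem 3 concerns exact solutions and gives no error bound.

## VII. Conclusions

The exactness theorem of Jing, Wan and Dai follows from one identity for a triangle and one induction along a bilateration ordering. With exact angles and non-collinear anchors, the linear SDP recovers every planar network whose grounded framework has a non-degenerate bilateration ordering. Error bounds for noisy angles, and exactness for the larger classes of angle fixable frameworks in [9], are not addressed here.
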